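\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Short Proof of the Lower Bound for Learning\\ the Last Parameter of a Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Slote proved that learning one coefficient of a $k$-local Hamiltonian on $n$ qubits takes $(2n/k)^{\Omega(k)}$ queries or evolution time, even when the learner is told every other coefficient.
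Their proof combines a perturbation argument with three constructions of real polynomials that stay far from zero on the hypercube.
The sharpest construction depends on how close the roots of Krawtchouk polynomials come to the integers.

We give a short, self-contained proof.
The main observation is that the polynomial may be \emph{complex}, because two Pauli matrices anticommute with the unknown term.
One explicit polynomial, $e_d+ie_{d-1}$, then covers every parameter regime, and its analysis is a single induction that makes no mention of roots.
An exact formula replaces the perturbation argument.
The conclusion is also stronger: for $k\le n/2+1$, accuracy $\eps$ requires
$\Omega\big(\eps^{-1}n^{-1/2}\binom{n}{k-1}^{1/2}\big)$
queries, however long the evolutions are.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the cost of \emph{learning a Hamiltonian from its time evolution}.
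An $n$-qubit Hamiltonian is a real linear combination $H=\sum_Q\alpha_QQ$ of Pauli matrices, and it is $k$-local if each term acts on at most $k$ qubits.
A learner applies $e^{-iHt}$ for times $t$ of its choice, with arbitrary quantum processing in between, and tries to estimate the coefficients.
Its cost is measured by the number $m$ of rounds of interaction and by the total evolution time $T$.
See \cite{HTFS,BLMT} for algorithms in this model.

Chen, Li and Slote \cite{CLS} discovered that the task is hard even when only one coefficient is unknown.
In their \emph{last parameter recovery} problem, $H=M+\beta P$, where $P$ is a known Pauli matrix and $M$ is a known $k$-local Hamiltonian with coefficients in $[-1,1]$.
Their main theorem \cite[Theorem 1.1]{CLS} is a lower bound of $(2n/k)^{\Omega(k)}/\eta$ for accuracy of order $\eta$.
In its formal version \cite[Corollaries 3.3 and 3.4]{CLS}, it says that estimating $\beta\in[-\eta,\eta]$ to error $\eta/2$, by evolutions of length at most $\tmax$, requires
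\begin{equation}
\label{eq:cls}
\max(1,\eta\tmax)\cdot m\;\gtrsim\;\frac1\eta\cdot
\begin{cases}
k^{-5}\,(n/k)^{(k-2)/2} & \text{if } k\le O(n^{1/3}),\\[2pt]
\big(\sqrt{n/(2k)}\big)^{\lfloor (k-1)/2\rfloor} & \text{for larger } k,\\[2pt]
2^{(1/2-o(1))n} & \text{if } k=n.
\end{cases}
\end{equation}

\subsection{Our Results}

\paragraph{One bound for all localities.}
We derive all three cases of \eqref{eq:cls} from the following statement.

\begin{theorem}[see Theorems~\ref{thm:reduction} and~\ref{thm:construction}]
\label{thm:main}
Let $1\le k\le n$, let $d=\min(k-1,\lfloor n/2\rfloor)$, and let $P$ be a $1$-local Pauli matrix.
There is an explicit $k$-local Hamiltonian $M=\sum_{Q\ne P}\alpha_QQ$ such that:
\begin{itemize}
\item every $\alpha_Q$ is $0$ or $1$, and
\item for every $\eta>0$, an algorithm that tells $M+\eta P$ from $M-\eta P$ with probability at least $2/3$ needs
\[
m\;\ge\;\frac1{8\eta}\sqrt{\frac1n\binom nd}
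\]
rounds of interaction.
\end{itemize}
\end{theorem}

\noindent\textit{Comparing the bounds.}
Corollary~\ref{cor:recovery} makes the comparison with \eqref{eq:cls} precise.
The factor $\max(1,\eta\tmax)$ disappears, so long evolutions cannot substitute for rounds of interaction.
The first case of \eqref{eq:cls} holds for every $k\le n$, with $k^{-1/2}$ in place of $k^{-5}$, and the last holds in the form $2^{n/2}/n$.
As in \eqref{eq:cls}, the bound grows with $n$ once $k\ge3$.

\medskip
\noindent\textit{The model.}
We work in the general access model of \cite{CLS}.
It permits unlimited quantum memory, partial measurements, adaptively chosen times, and backward evolution.

\subsection{Our Techniques}

We keep the framework of \cite{CLS}.
The unknown term is $X$ on the last qubit.
When the other qubits are in the basis state $x\in\{\pm1\}^{n-1}$, the known part $M$ acts on the last qubit as a field of strength $|f(x)|$, where $f$ is a low-degree polynomial with bounded coefficients.
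If this field is strong for \emph{every} $x$, it masks the unknown term.
We make two changes.

\paragraph{A complex polynomial.}
In \cite{CLS} the field points along $Z$, so $f$ is real.
Their sharpest choice is the elementary symmetric polynomial $e_d$.
As a function of $\sum_ix_i$ it is a Krawtchouk polynomial with $d$ real roots, and all these roots must miss the values attained on the hypercube.
To arrange this they vary the number of variables, follow each root as an eigenvalue of a Jacobi matrix, and apply a root-spacing theorem of Krasikov and Zarkh \cite{KZ}.
This works for $d\le O(n^{1/3})$.
A product construction and a random construction handle larger degrees.

However, $Y$ anticommutes with $X$ just as $Z$ does, and using it costs nothing in locality.
So we take the field
\[
e_d(x)\,Z+e_{d-1}(x)\,Y,
\]
whose strength is $|e_d(x)+ie_{d-1}(x)|$.
The location of the roots no longer matters.
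We need only that $e_d$ and $e_{d-1}$ are never small together, which follows in a few lines from their three-term recurrence.

\paragraph{Symmetric hypotheses.}
The proof in \cite{CLS} compares $\beta=0$ with $\beta=\eta$, using Duhamel's formula and eigenvector perturbation bounds.
We compare $\beta=\eta$ with $\beta=-\eta$.
These two Hamiltonians have the same square, so the even terms of their exponential series cancel, and what remains is small at all times.

\subsection{Related Work}

The closest work is \cite{CLS}, which contains the only earlier proof of \eqref{eq:cls} that we know.
The problem, the block-diagonal form of the instance, the quantity $\gamma(f)$ defined below, and the idea of using elementary symmetric polynomials all come from there.
That paper also proves lower bounds for sparse and effective Hamiltonian learning, by a separate argument that we do not revisit.

Pang and Brun \cite{PB} showed that when a parameter does not move the spectrum, the Fisher information of a single evolution stays bounded in time.
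Such families underlie the lower bounds for learning with limited control of Dutkiewicz, O'Brien and Schuster \cite{DOS}, of Brahmachari, Zhu, Marvian and Tong \cite{BZMT}, and of Zhou and Gong \cite{ZG}.
In particular, \cite[Appendix G.2]{ZG} compares two one-qubit Hamiltonians with opposite $X$ coefficients.
Our second change applies this idea in each block.
The passage from one query to many is the hybrid argument of Bennett, Bernstein, Brassard and Vazirani \cite{BBBV}, which \cite{CLS} also uses.

The quadratic form in Section~\ref{sec:poly} is a rescaled \emph{Tur\'an determinant} \cite{Turan}, and its recursion is known.
It is identity (14) of Krasikov \cite{Kra}, for the monic polynomials $j!\,e_j$.
What we add is the complex-valued instance, and the observation that this recursion is all its analysis requires.
The borrowed facts are proved below as well.

\subsection{Outlook}

By Parseval's identity, a polynomial of degree $d\le n/2$ with coefficients of modulus at most $1$ has $\min_x|f(x)|^2\le(d+1)\binom nd$.
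For constant $d$, our absolute minimum is therefore within a factor $O(\sqrt n)$ of the best possible.
We do not know whether some other Hamiltonian gains this factor in Theorem~\ref{thm:main}.
The first case to consider is $k=2$.

\section{Preliminaries}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $a\gtrsim b$ for $a=\Omega(b)$.
The Pauli matrix $Z_S$ is $Z$ on the qubits in $S$ and $I$ elsewhere.
Basis states are labeled by sign vectors, so that $Z_S|x\rangle=\chi_S(x)|x\rangle$, where $\chi_S(x)=\prod_{i\in S}x_i$.

\subsection{Access model}

\begin{definition}[Learning tree, after {\cite[Definition 2.3]{CLS}}]
An algorithm with $m$ rounds of interaction is a rooted tree of depth $m$, together with an initial state on $n$ qubits and any number of ancillas.
At an internal node $v$ it applies a unitary $U_v$, then $e^{-iHt_v}\otimes I$ for some $t_v\in\R$.
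It then performs a measurement with Kraus operators $K_w$, indexed by the children $w$ of $v$ and satisfying $\sum_wK_w^\dagger K_w=I$, and moves to the observed child with the post-measurement state.
At a leaf, a final measurement determines the output.
\end{definition}

\begin{lemma}[Hybrid argument]
\label{lem:hybrid}
Suppose that $\|e^{-iHt_v}-e^{-iH't_v}\|\le\delta$ at every internal node $v$.
Then the output distributions under $H$ and $H'$ have total variation distance at most $m\delta$.
\end{lemma}

\begin{proof}
Pad the tree with trivial rounds so that all leaves have depth $m$.
Let $\Psi_j$ and $\Psi_j'$ be the direct sums of the unnormalized states at the nodes of depth $j$, under $H$ and $H'$ respectively.
One round applies $\bigoplus_v(e^{-iHt_v}\otimes I)U_v$, followed by the isometry that sends each summand $\phi_v$ to $\bigoplus_wK_w\phi_v$.
So a round is an isometry, and replacing $H$ by $H'$ changes it by at most $\delta$ in norm.
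Hence $\|\Psi_{j+1}-\Psi'_{j+1}\|\le\|\Psi_j-\Psi'_j\|+\delta$, and $\|\Psi_m-\Psi_m'\|\le m\delta$.
The output comes from a fixed measurement of these unit vectors, and the trace distance between pure states is at most their Euclidean distance.
\end{proof}

\subsection{Formal problem statement}

\begin{definition}[Last parameter recovery, after {\cite[Definition 2.5]{CLS}}]
The input is a $k$-local Pauli matrix $P$, a $k$-local Hamiltonian $M=\sum_{Q\ne P}\alpha_QQ$ with all $|\alpha_Q|\le1$, a bound $B$, and an error $\eps$.
For every $\beta\in[-B,B]$, the algorithm run on $H=M+\beta P$ must output a number within $\eps$ of $\beta$ with probability at least $2/3$.
\end{definition}

\subsection{Polynomials on the hypercube}

Every $f:\{\pm1\}^{n-1}\to\C$ has a unique expansion $f=\sum_S\wh f(S)\chi_S$.
Its degree is the largest $|S|$ with $\wh f(S)\neq0$.
For $f\ne0$, its \emph{Fourier-normalized absolute minimum} is
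\[
\gamma(f)=\frac{\min_x|f(x)|}{\max_S|\wh f(S)|}\,.
\]
This is \cite[Definition 1.4]{CLS}, extended to complex values.
We write $e_j=\sum_{|S|=j}\chi_S$ for the elementary symmetric polynomials in $n-1$ variables, with $e_0=1$ and $e_{-1}=0$.

\section{Reducing last parameter recovery to complex polynomials}

The proof has two parts, a reduction and a construction.

\begin{theorem}
\label{thm:reduction}
Let $f:\{\pm1\}^{n-1}\to\C$ have degree at most $d$ and no zeros, and let $P$ be a $1$-local Pauli matrix.
There is a $(d+1)$-local Hamiltonian $M=\sum_{Q\ne P}\alpha_QQ$, with all $|\alpha_Q|\le1$, for which the following holds.
For any $\eta,\rho>0$, an algorithm that identifies each of $M+\eta P$ and $M-\eta P$ with probability at least $\frac12+\rho$ has
\[
m\ge\rho\,\gamma(f)/\eta\,.
\]
\end{theorem}

\noindent
The construction is analyzed in Section~\ref{sec:poly}.

\begin{theorem}
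\label{thm:construction}
For $0\le d\le n/2$, the polynomial $f=e_d+ie_{d-1}$ on $\{\pm1\}^{n-1}$ satisfies
\[
\gamma(f)^2\ge\frac2{3n}\binom nd\,.
\]
\end{theorem}

\noindent
Theorem~\ref{thm:main} follows by taking $\rho=\frac16$, since $\frac16\sqrt{2/3}>\frac18$.
For this $f$, the Hamiltonian \eqref{eq:M} below has coefficients $0$ and $1$.
Standard binomial estimates now give each form of the main theorem of \cite{CLS}.

\begin{corollary}
\label{cor:recovery}
Let $1\le k\le n$ and $\eps<\eta\le B$.
An algorithm for last parameter recovery, even for a fixed $1$-local $P$ and the $M$ of Theorem~\ref{thm:main}, satisfies:
\begin{enumerate}[(i)]
\item $\eta m\gtrsim k^{-1/2}(n/k)^{(k-2)/2}$;
\item $\eta m\gtrsim\big(\sqrt{n/(2k)}\big)^{\lfloor(k-1)/2\rfloor}$;
\item $\eta m\gtrsim 2^{n/2}/n$ if $k=n$;
\item $\eta m\gtrsim(2n/k)^{k/40}$ if $k\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
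When $\beta=\pm\eta$, an estimate with error $\eps<\eta$ reveals the sign.
So $8\eta m\ge\sqrt G$, where $G=\frac1n\binom nd$ and $d=\min(k-1,\lfloor n/2\rfloor)$.

(i) We have $\binom nd\ge\binom n{k-1}\ge(n/k)^{k-1}$, so $G\ge(n/k)^{k-2}/k$.

(ii) Let $r=\lfloor(k-1)/2\rfloor$. If $k\ge2$, then $r\le k-2$ and $k\le2^{r+1}$, so the last bound gives $G\ge\frac12(n/(2k))^r$. If $k=1$, use Theorem~\ref{thm:reduction} with $f=e_0=1$.

(iii) Here $d=\lfloor n/2\rfloor$, so $\binom nd\ge2^n/(n+1)$.

(iv) We may assume $n\ge4$, and then $d-1\ge k/5$. Since $n/d\ge2$, we have $(n/d)^{(d-1)/2}\ge2d/3$ and $(n/d)^2\ge2n/k$. Thus
$G\ge(n/d)^{d-1}/d\ge\frac23(n/d)^{(d-1)/2}\ge\frac23(2n/k)^{k/20}$.
\end{proof}

\noindent
With $\eps=\eta/2$, parts (i)--(iii) imply \eqref{eq:cls}.
With $B=1$ and $\eta=2\eps\le1$, part (iv) is the bound $(2n/k)^{\Omega(k)}/\eps$ of the informal statement.

\subsection{Proof of Theorem~\ref{thm:reduction}}

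The only fact we need about the dynamics is the following.

\begin{lemma}
\label{lem:square}
Let $H,H'$ be Hermitian with $H^2=H'^2\succeq\gamma^2I$, where $\gamma>0$.
Then for all $t\in\R$,
\[
\|e^{-iHt}-e^{-iH't}\|\le\norm{H-H'}/\gamma\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction} given Lemma~\ref{lem:square}]
After reordering the qubits and cyclically renaming $X,Y,Z$, we may assume that $P$ is $X$ on the last qubit.
Scale $f$ so that $\max_S|\wh f(S)|=1$, and set
\begin{equation}
\label{eq:M}
\begin{aligned}
M&=\sum_{S\subseteq[n-1]}Z_S\otimes\big(\Re\wh f(S)\,Z+\Im\wh f(S)\,Y\big)\\
&=\sum_{x\in\{\pm1\}^{n-1}}\proj x\otimes\big(\Re f(x)\,Z+\Im f(x)\,Y\big).
\end{aligned}
\end{equation}
The first line shows that $M$ is $(d+1)$-local, has coefficients in $[-1,1]$, and has no $P$ term.
Because $X,Y,Z$ anticommute, the second line gives
\[
(M\pm\eta P)^2=\sum_x\big(|f(x)|^2+\eta^2\big)\proj x\otimes I\;\succeq\;\gamma(f)^2I\,.
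\]
By Lemma~\ref{lem:square}, the two evolutions are within $2\eta/\gamma(f)$ of each other at all times.
The two output distributions are at distance at least $2\rho$, so Lemma~\ref{lem:hybrid} gives $2\rho\le2m\eta/\gamma(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $W\succeq\gamma I$ be the positive square root of $H^2=H'^2$.
Splitting the exponential series into even and odd terms gives
\[
e^{-iHt}=\cos(Wt)-i\sin(Wt)\,W^{-1}H,
\]
and likewise for $H'$.
The difference is $-i\sin(Wt)\,W^{-1}(H-H')$, and $\|\sin(Wt)\,W^{-1}\|\le1/\gamma$.
\end{proof}

\begin{remark}
Although we do not need it, the same lemma handles the pair $\beta\in\{0,\eta\}$ considered in \cite{CLS}.
Write $\gamma=\gamma(f)$ and $M'=\operatorname{sgn}(M)\sqrt{M^2+\eta^2I}$.
Then $M'$ commutes with $M$, has the same square as $M+\eta P$, and satisfies $\norm{M'-M}\le\min(\eta,\eta^2/(2\gamma))$.
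Comparing both evolutions with that of $M'$ gives
\[
\|e^{-i(M+\eta P)t}-e^{-iMt}\|\le\frac{2\eta}\gamma+\frac{\eta^2|t|}{2\gamma}\,.
\]
So detecting the term $\eta P$ with all $|t_v|\le\tmax$ requires $\max(1,\eta\tmax)\cdot m\gtrsim\gamma/\eta$.
\end{remark}

\section{A complex polynomial with a large absolute minimum}
\label{sec:poly}

It remains to show that two consecutive elementary symmetric polynomials are never both small.

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Every nonzero coefficient of $f$ has modulus $1$, so we must bound $e_d^2+e_{d-1}^2$ from below.
The case $d=0$ is trivial, so let $d\ge1$.
Fix $x\in\{\pm1\}^{n-1}$ and put $s=\sum_ix_i$.
Multiplying a monomial by $x_i$ either inserts or deletes that variable.
In the product $s\,e_j$, each monomial of degree $j+1$ therefore arises $j+1$ times, and each monomial of degree $j-1$ arises $n-j$ times:
\begin{equation}
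\label{eq:rec}
s\,e_j=(j+1)\,e_{j+1}+(n-j)\,e_{j-1}\,.
\end{equation}
Consider the quadratic form
\[
D_j=j\,e_j^2-s\,e_je_{j-1}+(n-j)\,e_{j-1}^2\,,
\]
and note that $D_1=n-1$.
Substituting \eqref{eq:rec} for $s\,e_j$ in both $D_j$ and $D_{j+1}$ gives
\begin{align*}
D_j&=j\,e_j^2-(j+1)\,e_{j+1}e_{j-1}\,,\\
D_{j+1}&=(n-j-1)\,e_j^2-(n-j)\,e_{j+1}e_{j-1}\,.
\end{align*}
Hence, for $1\le j<d\le n/2$,
\[
(j+1)D_{j+1}-(n-j)D_j=(n-2j-1)\,e_j^2\ge0\,.
\]
Since $(j+1)\binom n{j+1}=(n-j)\binom nj$, the ratio $D_j/\binom nj$ is nondecreasing for $1\le j\le d$, and it starts at $(n-1)/n$.
On the other hand, $d$, $|s|$ and $n-d$ are all at most $n-1$.
Therefore
\[
\frac1n\binom nd\le\frac{D_d}{n-1}\le e_d^2+|e_de_{d-1}|+e_{d-1}^2\le\frac32\big(e_d^2+e_{d-1}^2\big)\,.\qedhere
\]
\end{proof}

\noindent
This completes the proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:recovery}.

\subsection{A by-product for real polynomials}

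The Hamiltonian $M$ in \cite{CLS} is diagonal, and the existence of real polynomials with large $\gamma$ is of interest in itself.
Neither is needed above, but both can be recovered from Theorem~\ref{thm:construction} at a cost of $O(d^2)$.

\begin{theorem}
For $1\le d\le n/2$, there is $c\in[-1,1]$ such that $g=e_d-\frac cd\,e_{d-1}$ satisfies
\[
\gamma(g)\ge\frac1{5d^2}\sqrt{\frac2{3n}\binom nd}\;\gtrsim\; d^{-5/2}\left(\frac nd\right)^{(d-1)/2}.
\]
\end{theorem}

\noindent
For comparison, \cite[Theorem 4.3]{CLS} has $d^{-5}$ in place of $d^{-5/2}$ and assumes $d\le O(n^{1/3})$.
Using $g$ in \eqref{eq:M} makes $M$ diagonal.

\begin{proof}
By \eqref{eq:rec}, we may regard $e_j$ as a polynomial of degree $j$ in a real variable $s$.
The rational functions $R_j=j\,e_j/e_{j-1}$ satisfy $R_1=s$ and $R_{j+1}=s-j(n-j)/R_j$, so $R_{j+1}'=1+j(n-j)R_j'/R_j^2$.
By induction $R_d'\ge1$ outside a finite set, and by continuity this holds wherever $e_{d-1}\ne0$.

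The zeros of $e_{d-1}$ cut the real line into at most $d$ open intervals.
The values of $s$ on the hypercube are at least $2$ apart, so each interval contains at most one of them with $|R_d(s)|<1$.
The corresponding values of $R_d$ cut $[-1,1]$ into at most $d+1$ pieces.
Let $c$ be the midpoint of a longest piece.
Then $|R_d-c|\ge1/(d+1)$ at every point of the hypercube with $e_{d-1}\ne0$, and there $g=e_{d-1}(R_d-c)/d$.
So on the whole hypercube,
\[
|e_{d-1}|\le d(d+1)\,|g|\qquad\text{and}\qquad|e_d|\le|g|+|e_{d-1}|/d\le(d+2)\,|g|\,.
\]
Adding these gives $|e_d+ie_{d-1}|\le5d^2|g|$.
The largest coefficient of $g$ in absolute value is $1$, so Theorem~\ref{thm:construction} and $\binom nd\ge(n/d)^d$ finish the proof.
\end{proof}

\end{document}
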